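# The price of non-universality for conformal and Venn–Abers predictive distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venn–Abers predictive systems, and conformal predictive systems based on residuals, are not universal: even with unlimited data they may miss the true conditional distribution. We ask how much this can cost. Our measure is the worst-case ratio of the expected continuous ranked probability score attained with the best regressors to that of the true distribution. For split systems the ratio is 2, the same as for point predictions. For cross-Venn–Abers systems it is exactly 5/4, and for cross-conformal systems it is at most 5/4; this value is approached by letting each fold estimate a quantile at a random level. For systems that see the conditional distribution only through a location and a scale, the best ratio is $1.2347\ldots$, the root of a transcendental equation. It is attained by shifting and scaling one explicit distribution.

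## 1 Introduction

There are two standard ways of turning a regression algorithm into a predictor of distributions with a guarantee of validity. Conformal predictive systems [15, 14] attach to the point prediction the distribution of the calibration residuals, perhaps after rescaling. Venn–Abers predictive systems [12] estimate the probability of exceeding each threshold by isotonic regression on the point prediction. Both are cheap, since the regression algorithm is trained only once in their split versions and once per fold in their cross versions.

Vovk, Petej, Nouretdinov, Manokhin, and Gammerman [14, Sections 7–8] showed that neither construction is universal. The first can only shift and scale a common shape, and the second has to rank the objects in the same way for all thresholds. In their example, every split Venn–Abers system has an asymptotic expected continuous ranked probability score (CRPS) of at least $5/16$, against the ideal $1/4$. They noted that the cross versions are not universal either, and that Venn–Abers systems can be repaired, at great computational cost, by retraining for each threshold.

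The main aim of this paper is to find how large the loss can be, and whether it is the same for all these systems. We define the *price* of a class of systems as the worst-case ratio of its best expected CRPS to the ideal one. The results are as follows.

| Class | Price |
|---|---|
| Split conformal (plain or normalized residuals); split Venn–Abers | $2$ |
| Split Venn–Abers with $k$ regressors, labels in $\{0,\dots,N\}$ | $2-k/N$ |
| Cross-Venn–Abers, any number of folds | $5/4$ |
| Cross-conformal (plain residuals), any number of folds | in $[17/16,\,5/4]$ |
| Functions of a location and a scale, for the best such pair | $1.2347\ldots$ |
| One shape, with shifts and scales tailored to the data distribution | in $[1.2071,\,1.2122]$ |

As far as we know, the only previous distribution-free bound for these classes is the elementary factor 2 given by the conditional median. The closest recent work is by Cotton [5], who identifies the log-loss regret of pooling residuals with a mutual information, and by Freitas et al. [8], who split the CRPS regret of residual methods into approximation and estimation errors. These results concern a given distribution and regressor. Split Venn–Abers systems are closely related to isotonic distributional regression [10], its conformal version [1], and EasyUQ [16]; consistency results for such methods assume that the conditional distributions are stochastically ordered. It is also known that an average of predictive distributions scores no worse than its components do on average (see, e.g., [2]). That fact cannot give a price below 2, since every component may have a ratio close to 2.

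Section 2 defines the idealized systems that we study. Section 3 treats split systems and the effect of retraining. Section 4 treats cross systems and includes a finite-sample bound. In Section 5 we find the shape that is best suited to shifting and scaling, and in Section 6 we use it to find the best location and scale. Section 7 lists some remaining questions.

## 2 Ideal predictive systems

Let $\mathcal D$ be the set of distributions on $\mathbb R$ with a finite mean, identified with their distribution functions. Set
$$\operatorname{CRPS}(G,u):=\int\bigl(G(y)-\mathbf 1_{\{y\ge u\}}\bigr)^2dy,\qquad H(F):=\int F(1-F)\,dy .$$
Then $H(F)$ is half the expected distance between two independent draws from $F$. For $F,G\in\mathcal D$ and independent $Y\sim F$, $\xi\sim G$, we have the standard identities [9]
$$S(G,F):=\mathbb E\operatorname{CRPS}(G,Y)=H(F)+\int(G-F)^2dy=\mathbb E|Y-\xi|-H(G).\tag{1}$$

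An observation $(X,Y)\sim P$ consists of an object $X$ and a real label $Y$. We always assume $\mathbb E|Y|<\infty$. A *forecaster* is a measurable function $(x,y)\mapsto Q_x(y)\in[0,1]$, and the true forecaster is $T_x(y):=\mathbb P(Y\le y\mid X=x)$. In terms of the Hilbert norm $\|h\|^2:=\mathbb E\int h_X(y)^2dy$, the loss of $Q$ is
$$L(Q):=\mathbb E\operatorname{CRPS}(Q_X,Y)=L^*+\|Q-T\|^2,\qquad L^*:=\mathbb EH(T_X).$$

**Definition 1.** The *price* of a class of forecasters (the class may depend on $P$) is $\sup_P\inf_QL(Q)/L^*$. Here $Q$ ranges over the class, and the supremum is over all object spaces and all $P$ with $L^*>0$.

All our lower bounds use finite object spaces.

A *regressor* is a measurable real function $s$ of the object with $\mathbb E|s(X)|<\infty$. It determines the point forecaster $I^s_x(y):=\mathbf 1_{\{y\ge s(x)\}}$. If $s$ is the conditional median,
$$L(I^s)=\mathbb E\int\min(T_X,1-T_X)\,dy\le2L^*.\tag{2}$$

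In the spirit of [14, Sections 7–8], we idealize predictive systems by replacing the empirical distribution of the calibration sequence with $P$.

**Definition 2.** Let $s$ be a regressor.

- The *ideal simple conformal predictive system* is $C^s_x(y):=G(y-s(x))$, where $G$ is the distribution function of $Y-s(X)$.
- Given a measurable $\sigma>0$, the *ideal normalized conformal predictive system* is $G\bigl((y-s(x))/\sigma(x)\bigr)$, where $G$ is the distribution function of $(Y-s(X))/\sigma(X)$.
- The *ideal split Venn–Abers predictive system* (SVAPS) is $V^s_x(y):=g_y(s(x))$, where $g_y$ minimizes $\mathbb E\bigl(g(s(X))-\mathbf 1_{\{Y\le y\}}\bigr)^2$ over decreasing $g:\mathbb R\to[0,1]$.

Monotonicity is always understood in the wide sense. The forecaster $V^s$ is the isotonic conditional law of $Y$ given $s(X)$. It has an almost surely unique version in which every $V^s_x$ is a distribution function [3, Theorem 2.1].

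Each of $C^s$ and $V^s$ minimizes $L$ over a convex set containing $I^s$. For $V^s$ this holds by definition. For $C^s$ the set is $\{G(y-s(x)):G\in\mathcal D\}$, and the claim follows from (1). So for $Q\in\{C^s,V^s\}$ we have $L(Q)\le L(I^s)$. We also have the usual projection inequality $\langle T-Q,\,I^s-Q\rangle\le0$, which can be rewritten as
$$\Bigl\|Q-\frac{T+I^s}2\Bigr\|\le\frac12\|T-I^s\|.\tag{3}$$

We will repeatedly use the following distribution $P_w$, where $0<w<1$. With probability $1-w$ we have $X=0$ and $Y=0$. With probability $w$ we have $X=1$, and $Y=\pm1$ with equal chances. Here $L^*=w/2$. The case $w=1/2$ is the example in [14, Section 8].

## 3 Split predictive systems

We start from a class that interpolates between SVAPS and retraining for each threshold. Call $Q$ *$k$-ordered* if there are regressors $s_1,\dots,s_k$ such that, for each $y$, the function $x\mapsto Q_x(y)$ is a decreasing function of one of them. Once a regressor is assigned to a threshold, the best decreasing function is the isotonic regression. So this class has the same price as ideal Venn–Abers systems with $k$ regressors.

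**Proposition 1.** *Let $1\le k\le N$. If the labels are restricted to $\{0,\dots,N\}$, the price of the $k$-ordered forecasters is $2-k/N$.*

*Proof.* For the upper bound, fix $x$ and set $p_j:=T_x(j)$ and $h_j:=p_j(1-p_j)$ for $j=0,\dots,N-1$. Build an interval $J$ of $k$ indices as follows. Start from the empty interval between $\{j:p_j<1/2\}$ and $\{j:p_j\ge1/2\}$, and repeatedly add an adjacent index with the largest $h_j$. Since $h_j$ is unimodal, $J$ carries $k$ largest values of $h_j$.

For $c=1,\dots,k$, let $i$ be the element of $J$ congruent to $c$ modulo $k$, and set $s_c(x):=i+1-p_i$. For $y\in[j,j+1)$ with $j\equiv c$, set
$$Q_x(y):=\min\bigl(1,(j+1-s_c(x))^+\bigr).$$
Set $Q_x(y):=0$ for $y<0$ and $Q_x(y):=1$ for $y\ge N$. This forecaster is $k$-ordered. It outputs $p_j$ for $j\in J$, zero to the left of $J$, and one to the right of $J$. Its loss given $x$ is
$$\sum_{j\in J}h_j+\sum_{j\notin J}\min(p_j,1-p_j)\le2\sum_jh_j-\sum_{j\in J}h_j\le\Bigl(2-\frac kN\Bigr)H(T_x).$$

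For the lower bound, take objects $0,\dots,N$, each of probability $(1-w)/(N+1)$, for which $Y=X$. Add an object $*$ of probability $w$ whose label is $0$ or $N$ with equal chances. Then $L^*=wN/4$. Take $w$ so small that
$$\delta:=\sqrt{\frac{wN(N+1)}{4(1-w)}}<\frac12 .$$
For a $k$-ordered $Q$ and $u\in[0,1)$, set $e(u):=\sum_{j=0}^{N-1}\mathbb E(Q_X(j+u)-T_X(j+u))^2$. We claim that
$$e(u)\ge w(N-k)(1/2-\delta)^2.\tag{4}$$

This is clear if $e(u)>wN/4$. Otherwise $|Q_i(j+u)-\mathbf 1_{\{i\le j\}}|\le\delta$ for all $i\in\{0,\dots,N\}$ and all $j$. Suppose two thresholds $j+u<j'+u$ use the same regressor $s$, and that $Q_*$ lies in $(\delta,1-\delta)$ at both. Comparing $*$ with the object $j'$, we get $s(j')>s(*)$ from the first threshold and $s(j')<s(*)$ from the second. Hence $Q_*(j+u)\in(\delta,1-\delta)$ for at most $k$ values of $j$, which proves (4).

Integrating over $u$ gives $L(Q)/L^*\ge1+(1-k/N)(1-2\delta)^2$. Now let $w\to0$. ∎

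Thus each additional regressor lowers the price by exactly $1/N$. For unrestricted labels, no fixed number of regressors lowers it at all.

**Theorem 2.** *Each of the three classes in Definition 2 has price 2.*

*Proof.* The upper bounds follow from (2), with $\sigma=1$ in the normalized case. For SVAPS the lower bound is Proposition 1 with $k=1$ and $N\to\infty$.

For the conformal systems, use $P_w$ with $w<1/2$. The normalized residual is constant on $\{X=0\}$. So $Q_1$ has a jump of size at least $1-w$ and takes no values in $(w,1-w)$. Since $T_1=1/2$ on $[-1,1)$,
$$\|Q-T\|^2\ge2w(1/2-w)^2=(1-2w)^2L^* .$$
Let $w\to0$. ∎

## 4 Cross-conformal and cross-Venn–Abers predictive systems

With equal folds, the crisp cross-conformal predictive system (CCPS) of [14, Section 5] is the arithmetic mean of $K$ split systems. Accordingly, an *ideal $K$-fold simple CCPS* is a forecaster $\frac1K\sum_kC^{s_k}$. An *ideal $K$-fold cross-Venn–Abers predictive system* (CVAPS) is a forecaster $\frac1K\sum_kV^{s_k}$.

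If all folds learn the same regressor, we are back in Section 3. We will instead make the folds disagree, using a randomized underlying algorithm: each time it is trained, it draws a level $\alpha$ uniformly from $(0,1)$ and estimates the conditional quantile $q_\alpha(x):=\inf\{y:T_x(y)\ge\alpha\}$.

**Proposition 3.** *Let $K\ge2$. For $k=1,\dots,K$, let $s_{k,\alpha}(x)$ be regressors, jointly measurable in $(\alpha,x)$, with*
$$\eta_k^2:=\int_0^1\mathbb E|s_{k,\alpha}(X)-q_\alpha(X)|\,d\alpha<\infty .$$
*Draw $\alpha_1,\dots,\alpha_K$ independently and uniformly from $(0,1)$. Let $Q$ be the ideal simple CCPS or the ideal CVAPS with regressors $s_k:=s_{k,\alpha_k}$. Then, with $\mathbb E_\alpha$ denoting expectation over the levels,*
$$\mathbb E_\alpha\|Q-T\|^2\le\frac{L^*}{4(K-1)}+\frac1K\sum_{k=1}^K\Bigl(\frac{\sqrt{L^*}}2+\eta_k\Bigr)^2 .$$

*Proof.* Let $Q^k$ be the $k$th component of $Q$. (It is measurable in $\alpha_k$. In the Venn–Abers case it is the limit of the finite isotonic regressions on truncated dyadic roundings of $s_k$.) Set $r:=\sqrt{L^*}/2$.

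The point forecaster for $q_{\alpha_k}$ is $I^k=\mathbf 1_{\{T\ge\alpha_k\}}$. It satisfies
$$\mathbb E_\alpha I^k=T,\qquad\mathbb E_\alpha\|I^k-T\|^2=L^*=4r^2,\qquad\mathbb E_\alpha\|I^{s_k}-I^k\|^2=\eta_k^2 .$$
Set $D^k:=Q^k-(T+I^k)/2$. By (3) and the triangle inequality,
$$\|D^k\|\le\tfrac12\|T-I^k\|+\|I^{s_k}-I^k\|,$$
and so $\mathbb E_\alpha\|D^k\|^2\le(r+\eta_k)^2$.

Let $t_k^2:=\mathbb E_\alpha\|D^k-\mathbb E_\alpha D^k\|^2$. The error of the $k$th fold is
$$Q^k-T=D^k+\tfrac12(I^k-T).$$
Its mean is $\mathbb E_\alpha D^k$, whose squared norm is at most $(r+\eta_k)^2-t_k^2$. Its variance is at most $(r+t_k)^2$. By independence and the convexity of the squared norm,
$$\mathbb E_\alpha\|Q-T\|^2\le\frac1K\sum_{k=1}^K\Bigl((r+\eta_k)^2-t_k^2+\frac{(r+t_k)^2}K\Bigr).$$
Finally, $(r+t_k)^2/K\le r^2/(K-1)+t_k^2$ by the Cauchy–Schwarz inequality. ∎

**Theorem 4.** *For $K\ge2$, the ideal $K$-fold CVAPS and the ideal $K$-fold simple CCPS have price at most*
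$$\frac54+\frac1{4(K-1)}.\tag{5}$$
*The class of ideal CVAPS with any number of folds has price exactly $5/4$.*

*Proof.* Apply Proposition 3 with $s_{k,\alpha}=q_\alpha$. The expectation of $L(Q)/L^*$ is at most (5), and so the same bound holds for some choice of the levels.

For the lower bound, use $P_w$. The pair $(T_0(y),T_1(y))$ is $(0,1/2)$ on $[-1,0)$ and $(1,1/2)$ on $[0,1)$. Whatever the regressor, isotonic regression pools the two objects on at least one of these intervals. The values of $V^s_1$ on the two intervals are
$$\Bigl(\frac12,\,1-\frac w2\Bigr),\qquad\Bigl(\frac w2,\,1-\frac w2\Bigr),\qquad\text{or}\qquad\Bigl(\frac w2,\,\frac12\Bigr),$$
according as $s(1)$ is less than, equal to, or greater than $s(0)$. Any average $(a,b)$ of such pairs has $b-a\ge(1-w)/2$. Therefore every ideal CVAPS satisfies
$$\|Q-T\|^2\ge w\bigl((a-\tfrac12)^2+(b-\tfrac12)^2\bigr)\ge\frac{w(1-w)^2}8=\frac{(1-w)^2}4L^* .$$
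Let $w\to0$. ∎

**Remark 1.** The average of the uncalibrated point forecasters $I^k$ has expected loss $(1+1/K)L^*$, by the familiar formula for a random ensemble [7]. Calibration improves every fold, but it introduces a bias that averaging does not remove. The term $1/4$ is the worst-case size of this bias for Venn–Abers systems.

**Remark 2.** The price of ideal simple CCPS with any number of folds is at least $17/16$. Under $P_{1/2}$, let $\nu$ be the empirical distribution of $s_k(0)-s_k(1)$ over the folds, and let $d$ be the $L^2$ distance between distribution functions. Since $T_1$ is symmetric,
$$8\|Q-T\|^2=d(T_1*\nu,\delta_0)^2+d(\nu,T_1)^2 .$$
Convolution with $T_1$ does not increase $d$. So the right-hand side is at least $\frac12d(T_1*T_1,\delta_0)^2=1/8$, whereas $L^*=1/4$.

The upper bound does not depend on idealization. Split $n$ IID observations into $K\ge2$ equal folds $S_k$. Let $s_{k,\alpha}$ be the output of a quantile regression algorithm trained outside $S_k$, and let $\eta^2$ be the expectation of $\frac1K\sum_k\eta_k^2$. Draw the levels independently of the data and set $s_k:=s_{k,\alpha_k}$, so that only one regressor per fold is actually trained. The crisp CCPS of [14] is
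$$\hat Q_x(y):=\frac1n\sum_{k=1}^K\bigl|\{i\in S_k:y_i-s_k(x_i)\le y-s_k(x)\}\bigr| .$$

**Corollary 5.** *With expectation taken over the data and the levels,*
$$\sqrt{\mathbb EL(\hat Q)-L^*}\le\sqrt{\frac{L^*}{4(K-1)}+\Bigl(\frac{\sqrt{L^*}}2+\eta\Bigr)^2}+\sqrt{\frac{K(2L^*+\eta^2)}n}.$$

*Proof.* Condition on the data, and apply Proposition 3 and then Jensen's inequality. This bounds the root mean square distance between $\frac1K\sum_kC^{s_k}$ and $T$ by the first term.

Given $s_k$, the residuals in fold $k$ are $n/K$ independent draws from the distribution $G_k$ of $Y-s_k(X)$. The expected squared distance between the $k$th component of $\hat Q$ and $C^{s_k}$ is therefore $KH(G_k)/n$. Moreover,
$$H(G_k)=L(C^{s_k})\le L(I^{s_k})=\mathbb E|Y-s_k(X)|,$$
and the average of the last quantity over $\alpha_k$ is at most $2L^*+\eta_k^2$. Convexity and the triangle inequality complete the proof. ∎

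For objects in $\mathbb R^d$, the quantiles of the labels of the nearest neighbours give $\eta\to0$ for every $P$ with $\mathbb E|Y|<\infty$, provided the number of neighbours tends to infinity and is $o(n)$ [6, Theorem 2]. The resulting five-fold CCPS has an asymptotic ratio of at most $21/16$ for all such $P$ with $L^*>0$. This is a statement about efficiency only: like other CCPS, this system need not be exactly valid.

## 5 Shifting and scaling

Theorem 2 might suggest that shifting and scaling one shape is a severe restriction. But in its proof the damage is done by the choice of the shape, which is dictated by objects that contribute nothing to $L^*$. In this section we choose the shape well.

For $G\in\mathcal D$, $a\in\mathbb R$, and $b\ge0$, let $G_{a,b}$ be the distribution of $a+b\xi$, where $\xi\sim G$. Set
$$M_G(F):=\inf_{a\in\mathbb R,\,b\ge0}S(G_{a,b},F),\qquad R(G):=\sup_{F\in\mathcal D,\ H(F)>0}\frac{M_G(F)}{H(F)} .$$

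Set $\kappa:=1/\sqrt2$, and define $\rho>1$ by
$$\rho\ln\frac{\rho-\kappa}{\rho-1}=1.\tag{6}$$
The left-hand side equals $\int_\kappa^1\rho/(\rho-v)\,dv$, which strictly decreases from $\infty$ to $1-\kappa$. So the root is unique; it is $\rho=1.2347\ldots<2\kappa$.

Let $U$ be uniform on $[-1,1]$, set $D:=2\kappa(\rho-\kappa)$, and let $G^*$ be the distribution of
$$\operatorname{sign}(U)\times\begin{cases}1&\text{if }|U|\le\kappa,\\[1mm] D/(\rho-|U|)^2-1&\text{if }|U|>\kappa.\end{cases}$$
It has atoms of mass about $0.354$ at $\pm1$. The remaining mass is spread continuously over absolute values from about $1.68$ to about $12.54$.

**Theorem 6.** *For every $G\in\mathcal D$ we have $R(G)\ge\rho$. Equality holds if and only if $G=G^*_{a,b}$ for some $a$ and some $b>0$.*

The proof uses two lemmas. The first reduces the problem to binary labels. Let $B_p$ put mass $p$ at $0$ and mass $1-p$ at $1$. For $0<p<1$, set $r_G(p):=M_G(B_p)/(p(1-p))$.

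**Lemma 7.** *We have $R(G)=\sup_pr_G(p)$. The function $p\mapsto M_G(B_p)$ is 1-Lipschitz and vanishes at $0$ and $1$.*

*Proof.* By (1), $S(G_{a,b},F)=\mathbb E|Y-a-b\xi|-bH(G)$. Hence $M_G$ is 1-Lipschitz for the Wasserstein distance $\int|F-F'|\,dy$. It also vanishes at point masses, which gives the second claim.

Since $H(F)=\int H(B_{F(y)})\,dy$, the first claim will follow from
$$M_G(F)\le\int M_G(B_{F(y)})\,dy .$$
Both sides are Lipschitz in $F$, so we may assume that $F$ has finite support $y_0<\dots<y_k$. Write $d_j:=y_{j+1}-y_j$. Then
$$Y=y_0+\sum_{j<k}d_j\mathbf 1_{\{Y>y_j\}},\qquad\mathbf 1_{\{Y>y_j\}}\sim B_{F(y_j)}.$$
Given any $a_j\in\mathbb R$ and $b_j\ge0$, set $a:=y_0+\sum_jd_ja_j$ and $b:=\sum_jd_jb_j$. The triangle inequality gives $S(G_{a,b},F)\le\sum_jd_jS(G_{a_j,b_j},B_{F(y_j)})$. It remains to take infima. ∎

The second lemma computes $r_G$. Let $\varphi$ be a continuous convex function on $[-1,1]$ with $\varphi'(U)\sim G$, that is, a primitive of $v\mapsto G^{-1}((1+v)/2)$. Let $W_p$ equal $p$ with probability $1-p$ and $p-1$ with probability $p$. It has mean zero, and $-W_p$ is distributed as $W_{1-p}$.

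**Lemma 8.** *$r_G(p)$ is the largest $t\ge0$ such that*
$$t\max(p,1-p)\le1\qquad\text{and}\qquad\mathbb E\varphi(tW_p)\le\mathbb E\varphi(U).$$

*Proof.* Set $\xi:=\varphi'(U)$ and $c:=(\varphi(1)+\varphi(-1))/2$. Since $\xi$ is an increasing function of $U$,
$$\mathbb E|y-a-b\xi|=\max_{|v|\le1}\mathbb E\bigl[(y-a-b\xi)\operatorname{sign}(v-U)\bigr]=\max_{|v|\le1}\bigl(v(y-a)-b\varphi(v)\bigr)+bc .$$
For the same reason $H(G)=\mathbb E(U\xi)$, and integration by parts gives $H(G)=c-\mathbb E\varphi(U)$. Thus
$$\operatorname{CRPS}(G_{a,b},y)=\max_{|v|\le1}\Bigl(v(y-a)-b\bigl(\varphi(v)-\mathbb E\varphi(U)\bigr)\Bigr).\tag{7}$$
It follows that $M_G(B_p)$ is the infimum over $(a,b)$ of the maximum over $(v_0,v_1)\in[-1,1]^2$ of
$$(1-p)v_1-a\bigl(pv_0+(1-p)v_1\bigr)-b\bigl(p\varphi(v_0)+(1-p)\varphi(v_1)-\mathbb E\varphi(U)\bigr).$$
This expression is affine in $(a,b)$, and it is continuous and concave in $(v_0,v_1)$ on a compact convex set. By the minimax theorem [13], we may take the infimum first.

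The infimum over $a$ forces $(v_0,v_1)=(t(p-1),tp)$ for some $t$. The infimum over $b\ge0$ forces $\mathbb E\varphi(tW_p)\le\mathbb E\varphi(U)$. The value is then $tp(1-p)$. Finally, $t=0$ is feasible by Jensen's inequality. ∎

For example, a point mass has $R(G)=2$. For the uniform distribution $\varphi(v)=v^2/2$, the second condition reads $t^2p(1-p)\le1/3$, and $R(G)=4/3$.

*Proof of Theorem 6.* Set $p_0:=1-1/\rho$ and $p_1:=1-\kappa/\rho$, so that $0<p_0<p_1<1/2$.

*Lower bound.* By (6), $\rho/p$ is a probability density on $[p_0,p_1]$. Draw $p$ from it, and let $W$ be $\rho W_p$ multiplied by an independent random sign. A change of variables shows that $|W|$ has density
$$f(v)=\begin{cases}(\rho-v)/v&\text{on }A:=[\rho-1,\rho-\kappa]\subset(0,\kappa),\\ 1&\text{on }[\kappa,1],\\ 0&\text{elsewhere.}\end{cases}$$
We have $f>1$ on $A$, since $\rho-\kappa<\rho/2$. Moreover,
$$\int_0^\kappa f\,dv=\kappa,\qquad\int_0^\kappa vf\,dv=\frac{1-\kappa^2}2=\frac{\kappa^2}2,$$
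so $1-f$ is orthogonal to all affine functions on $[0,\kappa]$.

We now use the classical cut argument for convex ordering [11]. Let $\psi(v):=(\varphi(v)+\varphi(-v))/2$, and let $\ell$ be the affine function agreeing with $\psi$ at the ends of $A$. Then
$$\mathbb E\varphi(U)-\mathbb E\varphi(W)=\int_0^\kappa(\psi-\ell)(1-f)\,dv\ge0,\tag{8}$$
because both factors are nonpositive on $A$ and nonnegative outside it. So $\mathbb E\varphi(\pm\rho W_p)\le\mathbb E\varphi(U)$ for some sign and some $p\in[p_0,p_1]$. By Lemma 8,
$$r_G(p)\ge\rho\quad\text{for some }p\in[p_0,1-p_0].\tag{9}$$

*Upper bound.* The distribution $G^*$ corresponds to
$$\varphi^*(v):=\begin{cases}|v|&\text{if }|v|\le\kappa,\\ D/(\rho-|v|)-|v|&\text{if }\kappa\le|v|\le1 .\end{cases}$$
This function is continuous. It is convex because its right derivative at $\kappa$ is $2\kappa/(\rho-\kappa)-1>1$. By (6) and $\kappa^2=1/2$, we have $\mathbb E\varphi^*(U)=D/\rho$.

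By symmetry it suffices to consider $p\le1/2$. For $p\le p_0$, Lemma 8 gives $r_{G^*}(p)\le1/(1-p)\le\rho$. For $p\in[p_0,p_1]$,
$$\mathbb E\varphi^*(\rho W_p)=(1-p)\rho p+p\Bigl(\frac D{\rho p}-\rho(1-p)\Bigr)=\frac D\rho .$$
For $p\in[p_1,1/2]$,
$$\mathbb E\varphi^*(\rho W_p)=2\rho p(1-p)\ge2\rho p_1(1-p_1)=\frac D\rho .$$
Since $\mathbb E\varphi^*(tW_p)$ is strictly increasing in $t\ge0$, we get $r_{G^*}(p)\le\rho$ in these two cases as well. By Lemma 7, $R(G^*)=\rho$. Shifting $G^*$ or scaling it by $b>0$ does not change $R$.

*Uniqueness.* Suppose $R(G)=\rho$. For $p\in(p_0,p_1]$ and either sign, we must have $\mathbb E\varphi(\pm\rho W_p)\ge\mathbb E\varphi(U)$, since otherwise some $t>\rho$ would be feasible in Lemma 8. Hence (8) is an equality and, by continuity,
$$\mathbb E\varphi(\pm\rho W_p)=\mathbb E\varphi(U)\quad\text{for all }p\in[p_0,p_1].\tag{10}$$

Equality in (8) makes $\psi$ affine on $[0,\kappa]$. By convexity, $\varphi$ is then affine on each of $[-\kappa,0]$ and $[0,\kappa]$. After shifting $G$ and adding a constant to $\varphi$, we have $\varphi(v)=b|v|$ on $[-\kappa,\kappa]$ for some $b\ge0$.

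Now (10) at $p=p_1$ gives $\mathbb E\varphi(U)=bD/\rho$, and (10) at the other values of $p$ determines $\varphi(v)$ for $\kappa\le|v|\le1$. Hence $\varphi=b\varphi^*$. Finally $b>0$, since a point mass has $R=2$. ∎

## 6 Optimal location and scale

Regression algorithms usually estimate fixed characteristics of the conditional distribution, such as its mean and standard deviation, and the shape is then learned from the calibration sequence. We now show that $\rho$ is exactly the limit of this approach, however the calibration is done.

**Definition 3.** A *location–scale pair* consists of measurable functionals $m(F)\in\mathbb R$ and $\sigma(F)\ge0$ such that
$$m(F_{a,b})=a+b\,m(F),\qquad\sigma(F_{a,b})=b\,\sigma(F)\qquad(a\in\mathbb R,\ b>0).$$
They must be defined at least for all finitely supported $F$. The *price of the pair* is the price of the class of all forecasters that depend on $x$ only through $(m(T_x),\sigma(T_x))$, with $P$ restricted to the distributions for which these values are defined.

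Let $(m^*(F),\sigma^*(F))$ be the minimizer $(a,b)$ of $S(G^*_{a,b},F)$, with ties resolved by taking the smallest $b$ and then the smallest $a$. By (7), this pair is obtained by minimizing the expectation of a fixed convex loss function. The minimum exists because
$$S(G^*_{a,b},F)\ge\operatorname{CRPS}(G^*_{a,b},0)-\mathbb E|Y|,$$
and, by homogeneity, the first term on the right is at least a positive multiple of $|a|+b$. This also shows that $m^*(T_X)$ is integrable. The set of minimizers is equivariant, so $(m^*,\sigma^*)$ is a location–scale pair on $\mathcal D$.

**Theorem 9.** *Every location–scale pair has price at least $\rho$. The pair $(m^*,\sigma^*)$ has price exactly $\rho$.*

*Proof.* For the upper bound, apply Theorem 6 to the forecaster $G^*_{m^*(T_x),\sigma^*(T_x)}$.

For the lower bound, we will use objects that all have the same location and scale. Then $Q_x$ cannot depend on $x$, and so $L(Q)\ge H(G)$, where $G$ is the marginal distribution of $Y$.

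First suppose that $\sigma(B_p)=0$ for some $p\in[p_0,1-p_0]$. Let $F$ be the shift of $B_p$ with $m(F)=0$. By equivariance, $\delta_0$ also has location and scale equal to zero. Take two objects, with conditional distributions $F$ and $\delta_0$ and probabilities $w$ and $1-w$. Then $L^*=wp(1-p)$ and
$$H(G)\ge w(1-w)\int|y|\,F(dy)\ge w(1-w)\min(p,1-p).$$
The ratio is at least $(1-w)/\max(p,1-p)\ge(1-w)\rho$, and we let $w\to0$.

Now suppose that $\sigma(B_p)>0$ for all $p\in[p_0,1-p_0]$, and fix $t<\rho$. By Lemma 7, the functions $r_G$ are uniformly Lipschitz on this interval. By (9), it therefore contains a finite set on which every $r_G$ has maximum at least $t$. Let $F_1,\dots,F_k$ be the corresponding distributions $B_p$, shifted and scaled to have location 0 and scale 1. The ratio $M_G(F)/H(F)$ is invariant under shifting and scaling $F$, so
$$\forall G\in\mathcal D\ \ \exists i:\quad S(G,F_i)\ge tH(F_i).\tag{11}$$

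Let the probability vector $\pi$ maximize
$$\Psi(\pi):=H\Bigl(\sum_i\pi_iF_i\Bigr)-t\sum_i\pi_iH(F_i),$$
and set $G:=\sum_i\pi_iF_i$. The derivative of $H$ at $G$ towards $F_i$ is
$$\int(1-2G)(F_i-G)\,dy=S(G,F_i)-H(G).$$
So the derivative of $\Psi$ at $\pi$ towards the $i$th vertex is $S(G,F_i)-tH(F_i)-\Psi(\pi)$. It is nonpositive for every $i$, and (11) gives $\Psi(\pi)\ge0$. For objects with probabilities $\pi_i$ and conditional distributions $F_i$, this says that $H(G)\ge tL^*$. ∎

**Remark 3.** The mean and standard deviation have price 2. The upper bound follows from $\mathbb E|Y-\mathbb EY|\le2H(F)$ for $Y\sim F$. For the lower bound, modify $P_w$ by moving mass $\varepsilon/2$ of $T_0$ to each of $\pm\varepsilon^{-1/2}$. Both objects now have mean 0 and variance 1, and $H(G)/L^*\to2-w$ as $\varepsilon\to0$.

The constant $\rho$ is compatible with exact validity. Fix $c>1$, a regressor $s$, and a measurable function $\sigma\ge0$ of the object. Divide the objects into categories by the value of $\lceil\log_c\sigma(x)\rceil\in\mathbb Z\cup\{-\infty\}$. In each category, run the split conformal predictive system with conformity measure $y-s(x)$. This is a Mondrian conformal predictive system [4], so its randomized output at the true label is uniformly distributed for IID data. Its crisp version shifts the empirical distribution of the category's residuals by $s(x)$; for an empty category we use the point mass at $s(x)$.

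**Proposition 10.** *As the length of the calibration sequence tends to infinity, the expected CRPS of this crisp system converges to a limit that is at most $c\,\mathbb E\operatorname{CRPS}(G^*_{s(X),\sigma(X)},Y)$. For $s(x)=m^*(T_x)$ and $\sigma(x)=\sigma^*(T_x)$, the limit is at most $c\rho L^*$.*

*Proof.* Let category $j$ have probability $\pi_j$ and residual distribution $F_j$. If it contains $N\ge1$ calibration observations, the expected CRPS in it is $(1+1/N)H(F_j)$. For every $N\ge0$ the expected CRPS is at most $2\int|u|\,F_j(du)$. By dominated convergence, the limit is
$$\sum_j\pi_jH(F_j)\le\sum_j\pi_jS(G^*_{0,c^j},F_j).$$
For $1\le\gamma\le c$,
$$\operatorname{CRPS}(G^*_{0,\gamma b},u)=\gamma\operatorname{CRPS}(G^*_{0,b},u/\gamma)\le c\operatorname{CRPS}(G^*_{0,b},u),$$
since $\operatorname{CRPS}(G^*_{0,b},\cdot)$ is even and convex. So rounding $\sigma$ up to a power of $c$ costs a factor of at most $c$. The last claim follows from Theorem 6. ∎

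Finally, we could let the shift and scale for an object depend on the whole of $P$, and not only on $T_x$. This gains between two and three percentage points.

**Proposition 11.** *The price of the class of all forecasters $G_{s(x),\sigma(x)}$, with arbitrary $G\in\mathcal D$, $s$, and $\sigma\ge0$, lies between*
$$\frac{1+\sqrt2}2=1.2071\ldots\qquad\text{and}\qquad\beta:=\frac2{8-4\sqrt2-\ln2}=1.2121\ldots$$

*Proof.* For the lower bound, set $p:=1-\kappa$ and take two equiprobable objects with conditional distributions $B_p$ and $B_{1-p}$. It suffices to show that $r_G(p)+r_G(1-p)\ge1+\sqrt2$ for every $G$.

Suppose not, and choose $t>r_G(p)$ and $t'>r_G(1-p)$ with $t+t'=1+\sqrt2$. Since $r_G\ge1$, both $t$ and $t'$ lie in $(1,1/\kappa)$. By Lemma 8, both $\mathbb E\varphi(tW_p)$ and $\mathbb E\varphi(t'W_{1-p})$ exceed $\mathbb E\varphi(U)$.

Set $\theta:=(1-t\kappa)/p\in(0,1)$, so that $1-\theta=(1-t'\kappa)/p$. Cut $[-1,1]$ into consecutive intervals whose probabilities under $U$ are
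$$\theta p,\qquad(1-\theta)\kappa,\qquad\theta\kappa,\qquad(1-\theta)p .$$
Their midpoints are $-t\kappa$, $-t'p$, $tp$, and $t'\kappa$. (These identities are affine in $\theta$ and can be checked at $\theta=0,1$.) So the conditional expectation of $U$ given its interval is distributed as the mixture of $tW_p$ and $t'W_{1-p}$ with weights $\theta$ and $1-\theta$. This contradicts Jensen's inequality.

For the upper bound, given $g\in(0,1)$, round $T_x(y)$ to the nearest point of $\{0,g,1\}$, with ties rounded up. For each $x$ the result is a shifted and scaled copy of $B_g$. By Fubini's theorem, it suffices to find a probability measure $\nu$ on $(0,1)$, symmetric about $1/2$, such that
$$\int\min\bigl((g-p)^2,p^2\bigr)\,\nu(dg)\le(\beta-1)p(1-p)\quad\text{for all }p\in[0,1/2].$$
With $u:=2p$, this is equivalent to
$$\Delta(u):=\int g(u-g)^+\,\nu(dg)-\frac{\beta u^2}4+\frac{(\beta-1)u}2\ge0\quad\text{on }[0,1].$$

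Give $\nu$ the density $\beta/(2\max(g,1-g))$ on $[1-\kappa,\kappa]$. Add an atom of mass $\beta(\kappa-1/2)$ at each end of this interval, and an atom of mass $\beta(5-6\kappa-\ln2)>0$ at $1/2$. Integration shows that $\nu$ has total mass 1 and second moment $\beta(\kappa/2-1/8)$. There are four ranges of $u$.

- On $[\kappa,1]$, we have $\Delta(u)=\frac\beta4\bigl((1-\kappa)^2-(1-u)^2\bigr)\ge0$.
- At $\kappa$, the derivative $\Delta'$ jumps by $\kappa\,\nu(\{\kappa\})=\beta(1-\kappa)/2=\Delta'(\kappa+)$. So $\Delta(\kappa)=\Delta'(\kappa-)=0$. Since $\Delta''=0$ on $(1/2,\kappa)$, we get $\Delta=0$ on $[1/2,\kappa]$.
- On $[0,1-\kappa]$, we have $\Delta(u)=\frac u4\bigl(2(\beta-1)-\beta u\bigr)\ge0$, since $\beta(1-\kappa)<0.36<2(\beta-1)$.
- On $(1-\kappa,1/2)$, we have $\Delta''(u)=\frac\beta2\bigl(\frac u{1-u}-1\bigr)<0$, and $\Delta\ge0$ at both ends. ∎

## 7 Conclusion

Non-universal predictive systems differ considerably in how much they can lose. In the worst case, the split systems of Definition 2 are no better than point predictions, and a fixed number of retrainings for separate groups of thresholds does not help. The same number of trained regressors, used as folds at random quantile levels, brings the price close to $5/4$. A well-chosen location and scale bring it to $1.2347\ldots$, and this value can be approached without losing exact validity.

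Three constants have only been bracketed: the price of simple CCPS, the price of CVAPS with a given number of folds, and the price in Proposition 11. Our lower bound for normalized systems uses an atom of the residual distribution, and we do not know their price when the regressors may be randomized separately for each observation. All the constants are worst-case values. It would be interesting to see how much random quantile levels, or the loss function based on $G^*$, gain on benchmark datasets such as those used in [14].

## References

[1] S. Allen, G. Gavrilopoulos, A. Henzi, G.-R. Kleger, and J. Ziegel. In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841, 2025.

[2] S. Allen, D. Ginsbourger, and J. Ziegel. Efficient pooling of predictions via kernel embeddings. arXiv:2411.16246, 2024.

[3] S. Arnold and J. Ziegel. Isotonic conditional laws. arXiv:2307.09032, 2023.

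[4] H. Boström, U. Johansson, and T. Löfström. Mondrian conformal predictive distributions. *Proceedings of Machine Learning Research*, 152:24–38, 2021.

[5] P. Cotton. Marginally useful: an information-gap identity in split conformal prediction. arXiv:2608.07479, 2026.

[6] C. Dombry, T. Modeste, and R. Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975, 2023.

[7] C. A. T. Ferro, D. S. Richardson, and A. P. Weigel. On the effect of ensemble size on the discrete and continuous ranked probability scores. *Meteorological Applications*, 15:19–24, 2008.

[8] B. Freitas, Y. Msaid, and T. A. Almeida. A general framework for post-hoc predictive distributions on fixed regression models via local error distributions. arXiv:2612.02727, 2026.

[9] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378, 2007.

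[10] A. Henzi, J. F. Ziegel, and T. Gneiting. Isotonic distributional regression. *Journal of the Royal Statistical Society B*, 83:963–993, 2021.

[11] S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13:1251–1279, 1963.

[12] I. Nouretdinov, D. Volkhonskiy, P. Lim, P. Toccaceli, and A. Gammerman. Inductive Venn–Abers predictive distribution. *Proceedings of Machine Learning Research*, 91:15–36, 2018.

[13] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[14] V. Vovk, I. Petej, I. Nouretdinov, V. Manokhin, and A. Gammerman. Computationally efficient versions of conformal predictive distributions. *Neurocomputing*, 397:292–308, 2020. arXiv:1911.00941.

[15] V. Vovk, J. Shen, V. Manokhin, and M. Xie. Nonparametric predictive distributions based on conformal prediction. *Machine Learning*, 108:445–474, 2019.

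[16] E.-M. Walz, A. Henzi, J. Ziegel, and T. Gneiting. Easy uncertainty quantification (EasyUQ): generating predictive distributions from single-valued model output. *SIAM Review*, 66:91–122, 2024.
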